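# A sharp threshold for testing the pseudoconvexity of sums of quadratic fractional functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carosi and Martein gave a test, in terms of the coefficients, for the pseudoconvexity of a quadratic function divided by the square of an affine function. We study how far such a test extends to sums of $m$ ratios in $n$ variables. Let the numerators be positive definite in homogeneous coordinates, so that each ratio is pseudoconvex, and let $\kappa$ be the largest condition number of one numerator relative to another. The sum is pseudoconvex for every choice of the denominators if and only if $\kappa\le 97+56\sqrt3$.

If $\kappa$ may exceed this value by any fixed amount, the test is strongly coNP-hard for unbounded $m$, even when the denominators are distinct coordinates. Inputs of length $L$ can be tested in time $L^{O(m)}$ but, under the Exponential Time Hypothesis, not in time $L^{o(m)}$. Unconditionally, for each odd $m\ge7$ and infinitely many $n$, every characterization by polynomial sign conditions has total degree at least $(n/m^2)^{(m-3)/4}$. The same constant separates polynomial time from NP-hardness for minimization over a polytope, with the accuracy given in binary.

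**KeyWords** Pseudoconvexity, sum of ratios, condition number, lower bounds.

**Mathematics Subject Classification** 90C32, 26B25, 68Q17

## 1 Introduction

A local minimum of a pseudoconvex function is global, and this has motivated the search for fractional functions whose pseudoconvexity can be read from their coefficients. Such criteria are known for a quadratic over an affine function [5], for the sum of two linear ratios [6] and, by the work of Carosi and Martein [7], for a quadratic over the square of an affine function. Multi-ratio programs are among the motivations of [7], and sums of these ratios are the objective functions of projective least squares. There, sufficient conditions for global optimality have been obtained from Hessian bounds [11, 16].

On the negative side, pseudoconvexity is hard to recognize for quartic polynomials [2]. So is convexity for cubics on a box [1] and for signomials [19], while minimizing a sum of two linear ratios is NP-hard [15]. These results do not say how the cost of a test depends on the number of ratios, or where hardness begins. In a different direction, Zhao [18] and Lin and Sinnamon [14] found condition number criteria for the convexity of products of quadratic forms. The idea of looking for such a criterion, and of using Wielandt's inequality for the purpose, comes from their work.

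In this paper we locate the onset of hardness for sums of the ratios of [7] with positive definite numerators. Section 2 introduces the relative condition number $\kappa$ of the numerators. In section 3 we prove that the sum is pseudoconvex for all denominators exactly when $\kappa\le97+56\sqrt3$. In section 4 we construct sums, arbitrarily close to this threshold, whose pseudoconvexity encodes a matrix inequality. From them we derive in section 5 strong coNP-hardness, a running time bound whose exponent has the optimal order in the number of ratios (under the Exponential Time Hypothesis), and an unconditional bound on the degree of any characterization by polynomial inequalities in the data. Section 6 shows that minimization over a polytope, with the accuracy given in binary, has the same threshold.

## 2 Statement of the problem

We consider the function

$$f(x)=\sum_{i=1}^m\frac{q_i(x)}{\ell_i(x)^2},\qquad q_i(x)=\tfrac12x^TA_ix+a_i^Tx+a_{i0},\qquad \ell_i(x)=b_i^Tx+b_{i0},\tag{1}$$

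on the set $S=\{x\in\mathbb R^n:\ell_i(x)>0,\ i=1,\dots,m\}$, assumed nonempty. It is *pseudoconvex* if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$ for all $x,y\in S$. In that case it is also *quasiconvex*, that is, its sublevel sets are convex.

Write $\hat x=(x,1)$ and $q_i(x)=\hat x^TQ_i\hat x$ with $Q_i$ symmetric. We call $q_i$ *definite* if $Q_i$ is positive definite. Equivalently, $A_i$ is positive definite and $2a_{i0}>a_i^TA_i^{-1}a_i$. A ratio with a definite numerator satisfies the criterion of [7, Corollary 4.3].

The *spread* of definite numerators $q_1,\dots,q_m$ is

$$\kappa=\max_{i,j}\frac{\lambda_{\max}(Q_j^{-1}Q_i)}{\lambda_{\min}(Q_j^{-1}Q_i)}=\max_{i,j}\frac{\sup_{\mathbb R^n}q_i/q_j}{\inf_{\mathbb R^n}q_i/q_j}.$$

It is unchanged when the ratios are given positive weights. It is also unchanged by the Charnes–Cooper transformation, which acts on all the $Q_i$ by one congruence. We set

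$$\kappa^*=(7+4\sqrt3)^2=97+56\sqrt3=193.99\ldots$$

Note that $\kappa^*=\left(\frac{1+c}{1-c}\right)^2$ for $c=\sqrt3/2$.

We shall use the following standard test (see [3]).

**Theorem 2.1** *Let $h$ be of class $C^2$ on an open convex set, and consider its restrictions $\varphi(\tau)=h(x+\tau v)$ with $v\ne0$ and $\varphi'(0)=0$.*

*i) If $\varphi''(0)>0$ for all of them, then $h$ is pseudoconvex.*

*ii) If $\varphi''(0)<0$ for one of them, then $h$ is not quasiconvex.*

Further notation is as follows:

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix;
- $R\preceq R'$ means that $R'-R$ is positive semidefinite;
- $L$ is the binary length of an instance with rational data;
- ETH is the Exponential Time Hypothesis: for some $c>1$, no algorithm solves 3-SAT with $N$ variables in time $O(c^N)$.

## 3 Pseudoconvexity for every choice of the denominators

**Lemma 3.1** *Suppose that along a line $q_i=(z+\tau v)^TR_i(z+\tau v)$ and $\ell_i=l_i(1+\sigma_i\tau)$, where $R_i$ is positive definite, $z,v$ are linearly independent and $l_i>0$. Put*

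$$w_i=\frac{z^TR_iz}{l_i^2},\qquad \xi_i=\frac{z^TR_iv}{z^TR_iz},\qquad \eta_i^2=\frac{v^TR_iv}{z^TR_iz}-\xi_i^2,\qquad d_i=\xi_i-\sigma_i.$$

*Then the restriction $\varphi$ of $f$ satisfies*

$$\varphi'(0)=2\sum_iw_id_i,\qquad \tfrac12\varphi''(0)=\sum_iw_i(\eta_i^2+3d_i^2-2d_i\xi_i).\tag{2}$$

**Proof.** Multiply $w_i\big(1+2\xi_i\tau+(\xi_i^2+\eta_i^2)\tau^2\big)$ by $1-2\sigma_i\tau+3\sigma_i^2\tau^2+O(\tau^3)$ and sum over $i$. ■

**Theorem 3.1** *Let $q_1,\dots,q_m$ be definite, with spread $\kappa$.*

*i) If $\kappa\le\kappa^*$, then $f$ is pseudoconvex on $S$ for every choice of $\ell_1,\dots,\ell_m$.*

*ii) If $\kappa>\kappa^*$, there are $\ell_1,\dots,\ell_m$ for which $f$ is not quasiconvex on $S$.*

**Proof.** i) Let $x\ne y$ belong to $S$. We shall find $\mu>0$ such that

$$\nabla f(x)^T(y-x)\le\mu^3\big(f(y)-f(x)\big),\tag{3}$$

which gives pseudoconvexity.

The vectors $\hat x,\hat y$ are independent. Their Gram matrix for $Q_i$ is therefore $q_i(x)G(\zeta_i)$ for a unique complex number $\zeta_i$ with $\operatorname{Im}\zeta_i>0$, where

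$$G(\zeta)=\begin{pmatrix}1&\operatorname{Re}\zeta\\ \operatorname{Re}\zeta&|\zeta|^2\end{pmatrix}.$$

Put $\Delta(\zeta,\zeta')=|\zeta-\zeta'|^2/(\operatorname{Im}\zeta\,\operatorname{Im}\zeta')$. The trace of $G(\zeta_j)^{-1}G(\zeta_i)$ divided by the square root of its determinant equals $2+\Delta(\zeta_i,\zeta_j)$. It also equals $\rho^{1/2}+\rho^{-1/2}$, where $\rho\ge1$ is the ratio of the two eigenvalues. Restriction to a plane does not increase a relative condition number, so $\rho\le\kappa^*$. Since $(7+4\sqrt3)+(7-4\sqrt3)=14$, we obtain $\Delta(\zeta_i,\zeta_j)\le12$.

By the Schwarz–Pick lemma, a holomorphic map of the upper halfplane into itself does not increase $\Delta$. We apply this to the principal cube root. Let $\alpha_i>0$ and $\beta_i>0$ be the real and imaginary parts of $\chi_i=\zeta_i^{1/3}$. Then

$$(\alpha_i-\alpha_j)^2\le12\beta_i\beta_j\le3(\beta_i+\beta_j)^2.$$

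Hence the intervals $[\alpha_i-\sqrt3\beta_i,\ \alpha_i+\sqrt3\beta_i]$ meet pairwise, and they all contain $\mu=\min_i(\alpha_i+\sqrt3\beta_i)>0$. Using $\operatorname{Re}\zeta_i=\alpha_i^3-3\alpha_i\beta_i^2$, we find

$$3\mu|\chi_i|^2-\mu^3-2\operatorname{Re}\zeta_i=(\mu+2\alpha_i)\big(3\beta_i^2-(\alpha_i-\mu)^2\big)\ge0.$$

Let $r_i=\ell_i(y)/\ell_i(x)>0$. The arithmetic-geometric mean inequality gives

$$\mu^3\frac{|\zeta_i|^2}{r_i^2}+r_i+r_i\ \ge\ 3\mu|\chi_i|^2\ \ge\ \mu^3+2\operatorname{Re}\zeta_i.\tag{4}$$

With $w_i=q_i(x)/\ell_i(x)^2>0$ we have

$$f(y)-f(x)=\sum_iw_i\Big(\frac{|\zeta_i|^2}{r_i^2}-1\Big),\qquad \nabla f(x)^T(y-x)=2\sum_iw_i(\operatorname{Re}\zeta_i-r_i).$$

Thus (4) implies (3).

ii) Suppose that the spread is attained by $Q_1,Q_2$. Define $c\in(\sqrt3/2,1)$ by $\kappa=\left(\frac{1+c}{1-c}\right)^2$. The plane spanned by two extreme eigenvectors of $Q_2^{-1}Q_1$ has a basis $e,e'$ in which the two forms are positive multiples of $\operatorname{diag}(1+c,1-c)$ and $\operatorname{diag}(1-c,1+c)$.

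For $R_i=Q_i$, $z=e+e'$ and $v=e-e'$, we have $\xi_1=-\xi_2=c$ and $\eta_1^2=\eta_2^2=1-c^2$. Consequently

$$(\xi_1-\xi_2)^2>6(\eta_1^2+\eta_2^2).\tag{5}$$

This inequality survives a small perturbation of $z$, a rescaling of $z$, and the addition of a multiple of $z$ to $v$. We may therefore assume $z=(x,1)$ and $v=(u,0)$ with $u\ne0$.

Along the line $x+\tau u$, the choice of $\ell_i$ lets us prescribe $w_i>0$ and $d_i$ freely. Take $w_1=w_2=1$ and $d_1=-d_2=(\xi_1-\xi_2)/6$, and take $d_i=0$ for $i>2$. By (2), $\varphi'(0)=0$ and

$$\tfrac12\varphi''(0)=\eta_1^2+\eta_2^2-\tfrac16(\xi_1-\xi_2)^2+\sum_{i>2}w_i\eta_i^2.$$

By (5) this is negative when the remaining $w_i$ are small, and Theorem 2.1 applies. ■

When the denominators are separate variables, we obtain an exact test for any number of ratios.

**Corollary 3.1** *For definite numerators, the function $\sum_iq_i(x)/t_i^2$ is pseudoconvex on $\{(x,t):t>0\}$ if and only if $\kappa\le\kappa^*$.*

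**Proof.** Necessity follows by substituting $t_i=\ell_i(x)$. For sufficiency, consider a segment. If $x$ is constant on it, the restriction is convex. Otherwise each $t_i$ agrees on it with an affine function of $x$, and Theorem 3.1 applies. ■

**Example 3.1** Let $0<c<1$ and $\sigma=2c/3$, and consider on $|\tau|<1/\sigma$ the even function

$$\psi(\tau)=\frac{1+2c\tau+\tau^2}{(1+\sigma\tau)^2}+\frac{1-2c\tau+\tau^2}{(1-\sigma\tau)^2}=2+2\big(1-\tfrac43c^2\big)\tau^2+O(\tau^4).$$

Its spread is $\left(\frac{1+c}{1-c}\right)^2$. It is pseudoconvex for $c\le\sqrt3/2$. For larger $c$ it has a strict local maximum at $0$ and a minimum on each side.

## 4 Pseudoconvexity just above the threshold

We now keep coordinates as denominators, but let the numerators depend on these coordinates too.

Let $k\ge2$, and let $M_0,\dots,M_{2k}$ be symmetric matrices of order $n_0$ with $\|M_j\|\le1$. For $x\in\mathbb R^{n_0}$ and $t=(t_0,\dots,t_{2k})>0$, put

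$$\Phi(x,t)=\sum_{j=0}^{2k}\frac{x^TM_jx}{t_j^2},\qquad T=\{t>0:\ t_i+t_{k+i}\le t_0,\ i=1,\dots,k\}.$$

We construct a sum whose pseudoconvexity detects the sign of $\Phi$ on $\mathbb R^{n_0}\times T$. Choose parameters

$$0<\beta\le1,\qquad 0<\delta\le10^{-6}\beta,\qquad \theta=\frac{\delta^2}{k},\qquad \frac{\sqrt3}2-\delta^2\le c\le\frac{\sqrt3}2.\tag{6}$$

The variables are $x$, $t$ and two more positive numbers $y,s$. Define

$$u_i=\frac{t_0-t_i-t_{k+i}}{\theta}-y,\qquad u=(u_1,\dots,u_k,\ \theta t,\ \theta s,\ \theta),\qquad z=(y,x,u).$$

Set also $t_{2k+1}=y/\theta$ and $M_{2k+1}=0$. With blocks corresponding to $y,x,u$, let

$$R_\pm=\operatorname{diag}\big(1\pm c,\ (1\mp c)I,\ I\big),\qquad R_j=R_--\delta\operatorname{diag}(0,\ M_j+\beta I,\ 0),$$

and

$$F=\frac{z^TR_+z}{s^2}+\sum_{j=0}^{2k+1}\frac{z^TR_jz}{t_j^2}.\tag{7}$$

This is a function of the form (1) with $m=2k+3$ and $n=n_0+m$. After moving a factor $\theta^2$ into the last numerator, its denominators are the distinct coordinates $s,t_0,\dots,t_{2k},y$.

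All eigenvalues of $R_\pm$ and $R_j$ lie in $[\frac18,2]$. Since $z$ is the image of $(x,y,s,t,1)$ under an injective linear map, the numerators are definite. Moreover

$$(1-2\delta)R_-\preceq R_j\preceq(1+2\delta)R_-,\tag{8}$$

so the spread satisfies

$$\kappa\le\kappa^*\frac{1+2\delta}{1-2\delta}\le\kappa^*+1000\,\delta.\tag{9}$$

**Lemma 4.1** *Let $z,v$ be orthonormal and let $R$ be positive definite. Put*

$$D(R)=v^TRv-\frac43\frac{(z^TRv)^2}{z^TRz},\qquad K(R)=(z^TRz)(z^TR^{-1}z).$$

*If the eigenvalues of $R$ lie in $[\lambda,\Lambda]$ with $\lambda>0$, and $r=(\Lambda-\lambda)/(\Lambda+\lambda)$, then*

$$D(R)\ \ge\ \frac13\Big(\frac4{K(R)}-1\Big)v^TRv\ \ge\ \Big(1-\frac43r^2\Big)v^TRv.$$

**Proof.** For real $a$, the Cauchy–Schwarz inequality gives

$$1=\big(z^T(z-av)\big)^2\le(z^TR^{-1}z)\,(z-av)^TR(z-av).$$

Minimizing over $a$ yields $(z^TRv)^2\le(1-1/K(R))(z^TRz)(v^TRv)$, which is the first inequality. The second is the Kantorovich inequality $K(R)\le1/(1-r^2)$. Together they amount to Wielandt's inequality [12]. ■

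**Theorem 4.1** *There is an absolute constant $\delta_0\in(0,10^{-6}]$ such that the following hold whenever (6) is satisfied and $\delta\le\delta_0\beta$.*

*i) If $\Phi\ge0$ on $\mathbb R^{n_0}\times T$, then $F$ is pseudoconvex on its whole domain $\{y>0,\ s>0,\ t>0\}$.*

*ii) Suppose that $\|\bar x\|=1$, $\bar t>0$, $\bar t_0=1$ and $\bar t_i+\bar t_{k+i}=1$ for $i=1,\dots,k$. If $\Phi(\bar x,\bar t)\le-2\beta W$, where $W=\sum_{j=0}^{2k}\bar t_j^{-2}$, then $F$ is not quasiconvex.*

**Proof.** i) Let $\varphi$ be the restriction of $F$ to a line through a point $(x,y,s,t)$ of the domain, with $\varphi'(0)=0$. Along the line, the vector $(y,x,u)$ has the form $z_0+\tau v_0$ with $z_0,v_0$ independent. Choose $\mu$ so that $v_0-\mu z_0$ is orthogonal to $z_0$. Let $z,v$ be the unit vectors in the directions of $z_0$ and $v_0-\mu z_0$.

Apply Lemma 3.1 to $z_0,v_0$. Since $\sum_iw_id_i=0$, we may replace the term $-2d_i\xi_i$ in (2) by $-2d_i(\xi_i-\mu)$. Completing the square in each $d_i$ gives

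$$\tfrac12\varphi''(0)\ge\sum_iw_i\Big(\eta_i^2-\tfrac13(\xi_i-\mu)^2\Big)=\|v_0-\mu z_0\|^2\Big(\frac{D(R_+)}{s^2}+\sum_{j=0}^{2k+1}\frac{D(R_j)}{t_j^2}\Big).$$

Lemma 4.1 with $r=c$ gives $D(R_+)\ge0$. Let $\pi_0,\dots,\pi_{2k+1}$ be proportional to the $t_j^{-2}$, with sum $1$. By Theorem 2.1 it suffices to prove

$$\sum_j\pi_jD(R_j)>0.\tag{10}$$

*Case 1: $t\in T$.* By assumption, $\sum_j\pi_jM_j\succeq0$. Hence the eigenvalues of $\bar R=\sum_j\pi_jR_j$ lie in $[1-c,\ 1+c-\delta\beta]$. For this interval,

$$r=c-\frac{\delta\beta(1-c)}{2-\delta\beta}\le c-\frac{\delta\beta}{16}.$$

Thus $1-\frac43r^2\ge\frac43c(c-r)\ge\delta\beta/16$, and Lemma 4.1 gives $D(\bar R)\ge\delta\beta/128$.

Put $\bar\xi=z^T\bar Rv/z^T\bar Rz$ and $v'=v-\bar\xi z$. Expanding the squares shows that

$$\sum_j\pi_jD(R_j)=D(\bar R)-\frac43\sum_j\pi_j\frac{(z^TR_jv')^2}{z^TR_jz}.$$

We have $z^T\bar Rv'=0$ and $\|R_j-\bar R\|\le2\delta$. Also $\bar\xi^2\le v^T\bar Rv/z^T\bar Rz\le16$, so $\|v'\|^2\le17$. The subtracted term is therefore at most $\frac43\cdot4\delta^2\cdot17\cdot8<800\delta^2$. By (6) this is less than $\delta\beta/128$, and (10) follows.

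*Case 2: $t\notin T$.* Now $u_i<-y$ for some $i$, so $\|u\|^2>y^2$. We show that this keeps $z$ away from the equality case of the Kantorovich inequality.

Let $Y,X,U$ be the squared norms of the three blocks of the unit vector $z$, and put $\alpha=Y-X$. Then $Y<U$ and

$$z^TR_-z=1-c\alpha,\qquad z^TR_-^{-1}z=\frac{1-U+c\alpha}{1-c^2}+U\le4(1+c\alpha)-3U.$$

Consequently

$$K(R_-)\le4-4c^2\alpha^2-3U(1-c\alpha).$$

If $U\ge\frac14$, then $3U(1-c\alpha)\ge\frac3{32}$. If $U<\frac14$, then $\alpha=2Y+U-1<-\frac14$, and $4c^2\alpha^2\ge\frac3{32}$. In both cases, (8) gives

$$K(R_j)\le\Big(4-\frac3{32}\Big)\frac{1+2\delta}{1-2\delta}<4.$$

By Lemma 4.1, $D(R_j)>0$ for every $j$. This proves (10).

ii) In this part all constants in $O(\cdot)$ are absolute. Put $\sigma=2c/3$. For $\rho\in[0,1]$, let $\varphi$ be the restriction of $F$ to the line

$$y=1+\tau,\qquad x=(1-\tau)\bar x,\qquad s=W^{-1/2}(1+\rho\tau),$$

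$$t_0=1-\sigma\tau+\theta(1+\tau),\qquad t_j=(1-\sigma\tau)\bar t_j\quad(1\le j\le2k).$$

On this line $u_1=\dots=u_k=0$. Since $\bar t_j\le1$ and $W\ge1$, the polynomial $\|u\|^2$ has coefficients $O(k\theta^2)=O(\delta^2)$. Up to order two in $\tau$, we also have $t_0^{-2}=(1-\sigma\tau)^{-2}+O(\theta)$ and $t_{2k+1}^{-2}=O(\theta^2)$.

Put $g=-\Phi(\bar x,\bar t)/W-\beta$, so that $\beta\le g\le1$. By the preceding estimates, the Taylor coefficients of $\varphi/W$ of order at most two differ by $O(\delta^2)$ from those of

$$\frac{2(1+2c\tau+\tau^2)}{(1+\rho\tau)^2}+\frac{2(1-2c\tau+\tau^2)+\delta g(1-\tau)^2}{(1-\sigma\tau)^2}.$$

Therefore

$$\frac{\varphi'(0)}W=4(\sigma-\rho)-2\delta g(1-\sigma)+O(\delta^2),$$

$$\frac{\varphi''(0)}{2W}=4\big(1-\tfrac43c^2\big)+6(\rho-\sigma)^2+\delta g(1-\sigma)(1-3\sigma)+O(\delta^2).$$

The first expression is continuous in $\rho$ and, for small $\delta_0$, changes sign on $[0,1]$. It thus vanishes at some $\rho=\sigma+O(\delta)$. By (6), $1-\frac43c^2=O(\delta^2)$ and $(1-\sigma)(1-3\sigma)<-\frac14$. For this $\rho$,

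$$\frac{\varphi''(0)}{2W}\le-\frac{\delta\beta}4+O(\delta^2),$$

which is negative when $\delta_0$ is small enough. Theorem 2.1 completes the proof. ■

## 5 The cost of a test for pseudoconvexity

We begin with the upper bound. It is a direct application of a theorem of Grigoriev and Pasechnik [9], which extends one of Barvinok [4]: the real solvability of $r$ quadratic equations with rational coefficients, of total length $L$, can be decided in time $L^{O(r)}$.

**Theorem 5.1** *For arbitrary rational data, the pseudoconvexity of (1) on $S$ can be decided in time $L^{O(m)}$.*

**Proof.** We must decide whether there are $x,y\in S$ with $f(x)-f(y)>0$ and $\nabla f(x)^T(y-x)\ge0$. For each $i$, introduce variables for

$$1/\ell_i(x),\quad 1/\ell_i(y),\quad q_i(x),\quad q_i(y),\quad \nabla q_i(x)^T(y-x),\quad b_i^T(y-x).$$

Introduce variables also for the boundedly many products that form the two values of the $i$-th ratio and its directional derivative. Each new variable is defined by one equation of degree at most two, and all the inequalities become linear. Replace $g\ge0$ by $g=a^2$, and $g>0$ by $g=a^2$, $gb=1$, with new variables $a,b$. This gives $O(m)$ quadratic equations of polynomial total length. ■

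For the lower bounds we encode a discrete maximization in $\Phi$. Representing discrete choices by points of a strictly convex curve is a familiar device in parameterized geometry (see [13]). Here the curve is supplied by the squared denominators.

Let $k,N\ge2$ and $P=k(k-1)/2$. Let $E$ be the set of quadruples $(i,j,a,b)$ with $1\le i<j\le k$ and $a,b\in\{0,\dots,N-1\}$. For $h\in[1,2]^E$, put

$$\operatorname{val}(h)=\max_{a_1,\dots,a_k}\sum_{i<j}h_{(i,j,a_i,a_j)}.$$

**Lemma 5.1** *Let $0\le H\le2P$ and $0<\gamma\le1$, and set*

$$\omega=\frac{\gamma}{36N^2|E|},\qquad \beta=\frac{\omega\gamma}{120k^3}.$$

*There are explicit symmetric matrices $M_0,\dots,M_{2k}$ of order $|E|+1$ and norm at most $1$, depending affinely on $h\in[1,2]^E$, with the following properties.*

*i) If $\operatorname{val}(h)\le H-\gamma$, the assumption of Theorem 4.1 i) holds.*

*ii) If $\operatorname{val}(h)\ge H+\gamma$, the assumption of Theorem 4.1 ii) holds.*

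**Proof.** Put $p_a=(N+a)/(3N)\in[\frac13,\frac23]$ and

$$\phi_{i,a}(t)=\frac{p_a^3}{t_i^2}+\frac{(1-p_a)^3}{t_{k+i}^2}-\frac1{t_0^2}.$$

For $x=(x_0,(x_e)_{e\in E})$, define the matrices by

$$3\Phi(x,t)=\sum_{e=(i,j,a,b)}(\phi_{i,a}+\phi_{j,b})x_e^2+\frac\omega{t_0^2}\Big(Hx_0^2+\sum_eh_e(x_e^2-2x_0x_e)\Big).\tag{11}$$

For $j\ge1$, the matrix $3M_j$ is diagonal with entries in $[0,1]$. Moreover $\|3M_0\|\le2+\omega(2P+4|E|)\le3$.

i) Let $t\in T$. By homogeneity we may assume $t_0=1$. For $0<p,r<1$,

$$\frac{p^3}{r^2}-3p+2r=\frac{(p-r)^2(p+2r)}{r^2}\ge2(p-r)^2.$$

Let $r_i=t_i/(t_i+t_{k+i})$, so that $t_i\le r_i$ and $t_{k+i}\le1-r_i$. Adding the displayed inequalities for $(p_a,r_i)$ and $(1-p_a,1-r_i)$ gives

$$\phi_{i,a}(t)\ge4(p_a-r_i)^2.$$

Choose $a_i$ with $p_{a_i}$ nearest to $r_i$. Then $\phi_{i,a}(t)\ge1/(9N^2)$ for every $a\ne a_i$.

Call the $P$ quadruples $(i,j,a_i,a_j)$ selected. A selected $e$ contributes at least $-\omega h_ex_0^2$ to (11). Any other $e$ contributes at least

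$$\frac{x_e^2}{9N^2}-4\omega|x_0x_e|\ge-36N^2\omega^2x_0^2.$$

Hence $3\Phi(x,t)\ge\omega x_0^2\big(H-\operatorname{val}(h)-\gamma\big)\ge0$.

ii) Take a maximizing $(a_1,\dots,a_k)$ and put $\bar t_0=1$, $\bar t_i=p_{a_i}$, $\bar t_{k+i}=1-p_{a_i}$. Then $\phi_{i,a_i}(\bar t)=0$ and $W\le20k$. Let $x_0=1$, let $x_e=1$ for the quadruples $e=(i,j,a_i,a_j)$, and let $x_e=0$ otherwise. We have $3\Phi(x,\bar t)\le-\omega\gamma$ and $\|x\|^2=P+1\le k^2$. For $\bar x=x/\|x\|$, it follows that

$$\Phi(\bar x,\bar t)\le-\frac{\omega\gamma}{3k^2}=-40k\beta\le-2\beta W.\qquad■$$

For $\varepsilon>0$, let $\mathcal C_\varepsilon$ be the class of functions (1) with rational data and definite numerators of spread at most $\kappa^*+\varepsilon$, whose denominators $\ell_i$ are the last $m$ coordinates.

Fix an integer $C\ge\max\{1/\delta_0,\ 1000/\varepsilon\}$. Given rational $h,H,\gamma$, take the matrices and the number $\beta$ of Lemma 5.1. Put $\delta=\beta/C$, and choose $c$ in (6) to be an integer multiple of $\delta^2$. Denote the resulting function (7) by $F_h$. By (9) it belongs to $\mathcal C_\varepsilon$. Its coefficients are affine in $h$, and Theorem 4.1 gives

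$$\begin{aligned}\operatorname{val}(h)\le H-\gamma&\ \Longrightarrow\ F_h\text{ is pseudoconvex},\\ \operatorname{val}(h)\ge H+\gamma&\ \Longrightarrow\ F_h\text{ is not quasiconvex}.\end{aligned}\tag{12}$$

**Theorem 5.2** *Fix $\varepsilon>0$.*

*i) Deciding pseudoconvexity in $\mathcal C_\varepsilon$, with $m$ part of the input, is strongly coNP-hard.*

*ii) Under ETH, it cannot be decided in time $g(m)L^{o(m)}$ for any computable function $g$.*

*Both statements also hold for quasiconvexity.*

**Proof.** Consider a graph on $\{0,\dots,N-1\}$ and an integer $k$ with $2\le k\le N$. Let $h_{(i,j,a,b)}=2$ if $a,b$ are adjacent, and $1$ otherwise. Then $\operatorname{val}(h)=2P$ if the graph has a clique of size $k$, and $\operatorname{val}(h)\le2P-1$ if it has none.

Take $H=2P-\frac12$ and $\gamma=\frac12$. By (12), pseudoconvexity and quasiconvexity of $F_h$ are both equivalent to the absence of such a clique.

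The reciprocals of $\omega,\beta,\delta,\theta$ are integers bounded by a polynomial in $N$. So $F_h$ is constructed in polynomial time, and its coefficients are fractions of polynomially bounded integers with a common denominator. This proves i).

Under ETH, the existence of a clique of size $k$ cannot be decided in time $g(k)N^{o(k)}$ for any computable $g$ [8]. Since $m=2k+3$ and $L=N^{O(1)}$, this proves ii). ■

The criterion of [7] is a Boolean combination of polynomial sign conditions on the data. It asks that an explicit matrix of order $n$ be positive semidefinite, or that a rank one exception occur. Expressed through the coefficients of the characteristic polynomial, it uses polynomials whose degrees add up to $O(n^2)$. The next theorem limits every criterion of this kind, with no complexity assumption.

**Theorem 5.3** *Let $\varepsilon>0$, $k,N\ge2$, $m=2k+3$ and $n=\binom k2N^2+2k+4$. Let $G_1,\dots,G_r$ be nonzero real polynomials in the coefficients of the numerators. Suppose that their signs determine whether a function in $\mathcal C_\varepsilon$ with $n$ variables and $m$ ratios is pseudoconvex. Then*

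$$\sum_{l=1}^r\deg G_l\ \ge\ N^k\ \ge\ \max\Big\{2^{(m-3)/2},\ (n/m^2)^{(m-3)/4}\Big\}.$$

**Proof.** Put $B=N^k$. We construct a curve of degree two in the space of data along which the answer changes at least $2B-1$ times.

For $\lambda\in[0,B]$, write $\rho_{i,a}=N^{i-1}a-\lambda/k$ and

$$h_{(i,j,a,b)}(\lambda)=\frac32-\frac1{8B^2}\Big(2\rho_{i,a}\rho_{j,b}+\frac{\rho_{i,a}^2+\rho_{j,b}^2}{k-1}\Big).$$

Since $|\rho_{i,a}|\le B$, these numbers lie in $[1,2]$. Furthermore

$$\sum_{i<j}h_{(i,j,a_i,a_j)}(\lambda)=\frac32P-\frac1{8B^2}\Big(\sum_iN^{i-1}a_i-\lambda\Big)^2.$$

The sum $\sum_iN^{i-1}a_i$ ranges over $\{0,\dots,B-1\}$. Let $d(\lambda)$ be the distance from $\lambda$ to this set. Take $H=\frac32P-\frac1{64B^2}$ and $\gamma=\frac1{128B^2}$. Then

$$\operatorname{val}(h(\lambda))-H=\frac{1/8-d(\lambda)^2}{8B^2}.$$

By (12), $F_{h(\lambda)}$ is not pseudoconvex when $d(\lambda)^2\le\frac1{16}$, and it is pseudoconvex when $d(\lambda)^2\ge\frac3{16}$.

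On this curve, $G_l$ becomes a polynomial in $\lambda$ of degree at most $2\deg G_l$. Discard those which vanish identically. For $j=0,\dots,2B-1$, choose a rational $\lambda_j\in[0,B]$ within $\frac1{20}$ of $j/2$ which is not a zero of any remaining polynomial.

The answers at $\lambda_j$ and $\lambda_{j+1}$ differ, so some remaining polynomial vanishes strictly between them. Hence $2\sum_l\deg G_l\ge2B-1$, which gives the first inequality. The second follows from $N\ge2$ and $n\le k^2N^2$. ■

**Remark 5.1** Every summand of a function in $\mathcal C_\varepsilon$ is pseudoconvex, so the difficulty comes from addition alone. The number $\varepsilon$ cannot be replaced by $0$ in Theorems 5.2 and 5.3, because every function in the class would then be pseudoconvex. By Corollary 3.1, the hardness also requires the numerators to depend on the coordinates that serve as denominators.

## 6 Minimization of the function $f(x)$

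Consider the following problem. The input consists of a function (1) with rational data and definite numerators, a nonempty polytope $X\subset S$ given by rational inequalities, and a rational $\eta>0$ written in binary. The task is to find $x\in X$ with $f(x)\le\min_Xf+\eta$.

**Theorem 6.1** *i) For $\kappa\le\kappa^*$, the problem is solvable in polynomial time, with $m$ part of the input.*

*ii) For every fixed $\varepsilon>0$, it is NP-hard when $m=2$ and $\kappa\le\kappa^*+\varepsilon$.*

**Proof.** i) Given Theorem 3.1, this is the usual ellipsoid argument. Passing to the affine hull, we may assume that $X$ has full dimension. Each $\ell_i$ attains its minimum on $X$ at a vertex, so it is at least $2^{-\mathrm{poly}(L)}$ on $X$. Hence $\|\nabla f\|\le2^{\mathrm{poly}(L)}$ there. The set $X_\eta$ of $\eta$-optimal points contains a copy of $X$ shrunk towards a minimizer by a factor $2^{-\mathrm{poly}(L)}$. Its volume is therefore at least $2^{-\mathrm{poly}(L)}$.

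Run the central cut ellipsoid method [10, Chapter 3]. Cut with a violated inequality at an infeasible center, and with $\nabla f$ at a feasible one. If this gradient vanishes, the center is optimal. By pseudoconvexity, every cut retains $X_\eta$ until some center belongs to $X_\eta$. The volume bound forces this to happen within polynomially many steps, so the best feasible center is a solution.

ii) Pardalos and Vavasis [17] proved that it is NP-hard to compute the minimum of a function $g(u)=p^Tu-(a^Tu)^2$ under linear constraints, with rational data. After adding bounds on the variables, we may take the feasible set to be a nonempty polytope $U$.

Fix a rational $c\in(\sqrt3/2,1)$ with $\left(\frac{1+c}{1-c}\right)^2\le\kappa^*+\varepsilon$. Put $\sigma=2c/3$ and $\alpha=2(\frac43c^2-1)>0$, and consider

$$f(\tau,r,w)=\frac{1+2c\tau+\tau^2+r^2+\|w\|^2}{(1+\sigma\tau-r)^2}+\frac{1-2c\tau+\tau^2+r^2+\|w\|^2}{(1-\sigma\tau-r)^2}.$$

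The numerators are definite, with spread $\left(\frac{1+c}{1-c}\right)^2$. The function is even in $\tau$, so Example 3.1 gives, near the origin,

$$f=2+4r-\alpha\tau^2+O(\tau^4+r^2+\|w\|^2),$$

with constants depending only on $c$.

Choose $B\ge1$ of polynomial length bounding $|a^Tu|$, $|p^Tu|$ and $\|u\|$ on $U$. For a rational $\theta>0$, let $X$ be the image of $U$ under the injective map

$$u\mapsto\big(\theta a^Tu,\ \tfrac14\alpha\theta^2p^Tu,\ \theta^2u\big).$$

If $\theta B$ is small, then $X\subset S$, and on $X$ we have

$$f=2+\alpha\theta^2g(u)+O(\theta^4B^4).$$

A solution with $\eta=\theta^4$ thus determines $\min_Ug$ to within $O(\theta^2B^4)$. Since $g$ is concave, its minimum is attained at a vertex and is a rational number of polynomial length. For a suitable $\theta$ of polynomial length, continued fraction rounding recovers it exactly. ■

**Remark 6.1** Unlike Theorem 5.2, the last reduction uses exponentially small numbers, and we do not claim strong NP-hardness for minimization.
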